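\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tl}{\widetilde\ell}
\newcommand{\Draw}{\textup{\textsc{Draw}}}

\title{On Optimal Leverage Score Sampling for Every Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leverage score sampling compresses an $n\times n$ kernel matrix to a number of columns
close to its effective dimension $D(\la)$ at regularization $\la$. The BLESS algorithm of
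Rudi, Calandriello, Carratino and Rosasco finds such columns in time
$\tO(D(\la)^2/\la)$, reading $\tO(D(\la)/\la)$ entries. In this paper we determine the
complexity of the problem. We first give an algorithm with the guarantees of BLESS that
runs in time $\tO(\la^{-1}\sup_{\la\le\mu\le1}\mu D(\mu)^2)$ and memory $\tO(D(\la))$.
For $\la\ge1/n$ this saves a factor of at least $D(\la)$ in both. When
$D(\la)\asymp\la^{-1/\alpha}$, the time is $\tO(1/\la+D(\la)^2)$. We then prove a lower
bound that matches up to logarithms for every function $D$. For $\la<1/n$, a variant of
the algorithm still attains the lower bound on the number of entries read.
\end{abstract}

\section{Introduction}
Kernel methods work with positive semidefinite matrices that are often too large to form,
and a standard remedy is to keep only some of their columns. At regularization $\la$,
uniform sampling may need about $1/\la$ columns \cite{bach}. Sampling by ridge leverage
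scores needs only about $D(\la)$, the effective dimension \cite{alaoui}. The scores are
defined through the inverse of the full matrix, so the question is how cheaply a sample of
this quality can be found.

The algorithms of \cite{musco,squeak} take time linear in $n$. Rudi, Calandriello,
Carratino and Rosasco \cite[Thm.~1]{bless} removed this dependence with BLESS, which runs
in time $\tO(D(\la)^2/\la)$. Fast matrix multiplication lowers the exponent of $D(\la)$,
but cannot go below the $\tO(D(\la)/\la)$ entries that BLESS reads. We know of no better
published bound for general kernels. The recent survey \cite{survey} still refers to
\cite{musco,bless} for this task.

We prove two results. The first is an algorithm, TRESS, with the accuracy and sample size
of BLESS and a smaller cost, which depends on the effective dimension at all scales above
$\la$. It uses only matrix-vector products. Up to logarithms, its whole running time is
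at most the number of entries read by BLESS, and it is polynomially smaller when the
eigenvalues decay like $j^{-\alpha}$ with $\alpha>1$. For $\alpha\ge2$ the time is
$\tO(1/\la)$, which is the cost of writing down the uniform sample. The second result is
a lower bound for all adaptive algorithms. It shows that the new cost is optimal up to
logarithms, however the effective dimension depends on the regularization.

\section{Leverage score sampling with TRESS}
We fix the problem and review the known algorithms, then describe the new one and state
its guarantees.

\subsection{Leverage score sampling}
Let $K\in\R^{n\times n}$ be positive semidefinite with $K_{ii}\le\kappa^2$, where $\kappa$
is known. For $\mu>0$ and $i\in[n]=\{1,\dots,n\}$, set
\[
\ell(i,\mu)=\big(K(K+\mu nI)^{-1}\big)_{ii},\qquad
\deff(\mu)=\sum_{i=1}^n\ell(i,\mu),\qquad D(\mu)=\max\{1,\deff(\mu)\}.
\]
The function $D$ is nonincreasing, $\mu D(\mu)$ is nondecreasing, $D\le n$, and
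$D(\kappa^2)=1$ (Prop.~\ref{prop:basic}). Arithmetic is exact. Reading an entry of $K$,
drawing a uniform index and drawing a uniform number in $[0,1]$ each count as one
operation. In informal comparisons we take $\kappa=1$, $\la\ge1/n$ and constant accuracy.

\subsection{Approximate leverage scores}
A \emph{dictionary} is a list $J=((j_k,w_k))_{k=1}^M$ of indices, possibly repeated, with
positive weights. Its size is $|J|=M$. With $A=\mathrm{diag}(1/w_1,\dots,1/w_M)$, it defines
the approximate scores used in \cite{bless},
\begin{equation}\label{eq:approx}
\tl_J(i,\mu)=(\mu n)^{-1}\big(K_{ii}-K_{J,i}^\top(K_{J,J}+\mu nA)^{-1}K_{J,i}\big).
\end{equation}
Given $t\in(0,1]$, the task is to find a small dictionary for which
\begin{equation}\label{eq:goal}
\frac1{1+t}\,\ell(i,\mu)\le\tl_J(i,\mu)\le(1+t)\,\ell(i,\mu)\qquad\text{for all }i\in[n]
\end{equation}
holds at $\mu=\la$.

Fix vectors $v_i\in\R^n$ with $v_i^\top v_j=K_{ij}/n$. They are never computed. Let $Z_J$
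have columns $\sqrt{w_k}\,v_{j_k}$, and put
\[
C=\sum_{i=1}^nv_iv_i^\top,\qquad C_J=Z_JZ_J^\top .
\]
The \emph{average} of $p$ dictionaries is their concatenation, with every weight divided
by $p$.

\subsection{Previous algorithms for leverage score computations}
\textbf{\textsc{Two-Pass} \cite{alaoui}.} All $n$ points are scored against a uniform
dictionary of size about $1/\la$. This takes time $\tO(n/\la^2)$.

\smallskip\noindent
\textbf{\textsc{Recursive-RLS} \cite{musco} and SQUEAK \cite{squeak}.} These maintain
dictionaries of size $\tO(D(\la))$ for growing subsets of the data. They can be run in time
$\tO(nD(\la)^2)$, reading $\tO(nD(\la))$ entries. The distributed form of SQUEAK merges
and thins dictionaries along a binary tree.

\smallskip\noindent
\textbf{BLESS \cite{bless}.} The regularization decreases geometrically to $\la$. At scale
$\la_h$, about $1/\la_h$ uniform candidates are scored against the dictionary of the
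preceding scale. The cost is $\tO(D(\la)^2/\la)$ in time and $\tO(D(\la)^2)$ in memory.

\smallskip
In the last three methods, batching the products replaces $D(\la)^2$ by
$D(\la)^{\omega-1}$ in the time, where $\omega$ is the exponent of matrix multiplication
(see \cite{mw}). Analytic approximations of the scores exist for certain stationary kernels
\cite{chen}, but they use the geometry of the data and do not apply to a general $K$.

\subsection{Leverage score sampling with TRESS}
BLESS compares every candidate with a full dictionary, factorizes a matrix of order
$D(\la)$, and spends $D(\la)^2$ operations on each score. TRESS (tree-based ridge leverage
score sampling, Alg.~\ref{alg:one}) avoids these three costs. For $0<\la<\kappa^2$ and
failure probability $\delta$, its parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
H=\lceil\log_2(\kappa^2/\la)\rceil,\qquad \la_h=2^{H-h}\la,\qquad g=\lceil t^{-2}\rceil,\\
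\Lambda=\lceil\log(10^6g4^H/\delta)\rceil,\qquad b=576\Lambda,\qquad r=4b^2 .
\end{gathered}
\end{equation}

\noindent\textbf{Early rejection.} A dictionary at scale $\la_h$ is made by averaging two
dictionaries at scale $\la_{h-1}=2\la_h$ and thinning the result. This is the merge tree of
\cite{squeak}, grown on a uniform sample and read along the scales of \cite{bless}. Level
$h$ has about $\la_h/\la$ nodes, each with about $D(\la_h)$ points. Most candidates are
therefore discarded after meeting only small dictionaries.

\smallskip\noindent\textbf{No factorization.} An approximate inverse $B_h$ of $C+\la_hI$ is
defined from $B_{h-1}$ and one pilot dictionary $S_h$ by
\begin{equation}\label{eq:schulz}
B_0=\la_0^{-1}I,\qquad B_h=\tfrac83B_{h-1}-B_{h-1}(C_{S_h}+\la_hI)B_{h-1}.
\end{equation}
This is a rescaled step of the iteration of Schulz \cite{schulz}. We apply it recursively,
as in multilevel preconditioning \cite{amli,st}; see \cite{dmy} for another multilevel
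scheme for kernel systems. A product with $B_h$ uses two products with $B_{h-1}$. Hence
this recursion branches at the same rate as the tree and has the same kind of cost.

\smallskip\noindent\textbf{All scores of a node at once.} Formula \eqref{eq:approx} is a
difference of two terms that may nearly cancel, so sketching the second term does not give
relative accuracy. We use instead the diagonal estimator of \cite{bekas} on the weighted
matrix $P=Z_U^\top B_{h-1}Z_U$ of a node $U$. The weights give $P$ bounded norm and
diagonal entries of order $1/b$. As a result, polylogarithmically many products with $P$
determine its whole diagonal up to a constant factor.

\smallskip
When $\la<1/n$, the lower levels of the tree can hold more than $n$ points. It is then
cheaper to score each point once, which is what Alg.~\ref{alg:two} does.

\begin{algorithm}[t]
\caption{TRESS}\label{alg:one}
\begin{algorithmic}[1]
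\REQUIRE entry access to $K$, and $\kappa,\la,t,\delta$; parameters as in \eqref{eq:params}
\ENSURE dictionaries $J_1,\dots,J_H$
\FOR{$h=1,\dots,H$}
\STATE $S_h=\Draw(h)$; this defines $B_h$ through \eqref{eq:schulz}
\STATE $J_h=$ average of $g$ new calls to $\Draw(h)$
\ENDFOR
\end{algorithmic}
\smallskip
\textbf{Procedure} $\Draw(0)$
\begin{algorithmic}[1]
\STATE repeat $b$ times: pick $i\in[n]$ uniformly and, with probability $K_{ii}/\la_0$,
add $(i,\,n\la_0/(bK_{ii}))$ to the output
\end{algorithmic}
\smallskip
\textbf{Procedure} $\Draw(h)$ for $h\ge1$
\begin{algorithmic}[1]
\STATE $U=((i_k,w_k))_k=$ average of two new calls to $\Draw(h-1)$
\STATE draw independent uniform vectors $\zeta^1,\dots,\zeta^r\in\{\pm1\}^{|U|}$
\STATE $\hat p_k=\frac4r\sum_{s=1}^r\zeta^s_k(P\zeta^s)_k$, where $P=Z_U^\top B_{h-1}Z_U$
is applied as in Lemma~\ref{lem:apply}
\STATE independently for each $k$, with probability $\pi_k=\min\{1,\max\{0,b\hat p_k\}\}$,
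add $(i_k,w_k/\pi_k)$ to the output
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{TRESS with tables}\label{alg:two}
Run Alg.~\ref{alg:one}, storing the matrices $N_h$ of Lemma~\ref{lem:apply} explicitly.
Let $S_0$ be empty. For $h=0,\dots,H$, do the following as soon as $B_h$ is defined.
\begin{algorithmic}[1]
\IF{$g2^{H-h}(|S_h|+1)>n$}
\STATE compute the table $a_i=v_i^\top B_hv_i$, $i\in[n]$, and $\nu=\lceil b\sum_ia_i\rceil$
\STATE from now on, $\Draw(h)$ makes $\nu$ independent trials; a trial outputs
$(i,1/(ba_i))$ with probability $ba_i/\nu$ for each $i$, and nothing with the remaining
probability
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees}
The costs are expressed through
\begin{equation}\label{eq:W}
\begin{gathered}
\Gamma(\la)=\sup_{\la\le\mu\le\kappa^2}\mu D(\mu)^2,\\
m(\mu)=\min\Big\{n,\frac{\mu D(\mu)}{t^2\la}\Big\},\qquad
W=\sup_{\la\le\mu\le\kappa^2}D(\mu)\,m(\mu).
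\end{gathered}
\end{equation}
Since $\mu D(\mu)\le\kappa^2$ in this range, $\Gamma(\la)\le\kappa^2D(\la)$. Moreover
$W\le nD(\la)$ and $W\le\Gamma(\la)/(t^2\la)$. The last inequality is an equality when
$n\ge\kappa^2/(t^2\la)$. In our bounds, $\tO$ hides powers of
$\Lambda=O(\log\frac{2\kappa^2}{\la t\delta})$.

\begin{theorem}\label{thm:main}
Let $K\in\R^{n\times n}$ be positive semidefinite with $K_{ii}\le\kappa^2$. Let
$0<\la<\kappa^2$ and $t,\delta\in(0,1]$. For either of Alg.~\ref{alg:one} and
Alg.~\ref{alg:two}, with probability at least $1-\delta$ the following hold for all
$h\in[H]$:
\begin{itemize}
\item[(a)] $J_h$ satisfies \eqref{eq:goal} at every $\mu\ge\la_h$;
\item[(b)] $|J_h|\le36\,b\,g\,D(\la_h)=O(t^{-2}\Lambda\,D(\la_h))$.
\end{itemize}
On the same event,
\begin{enumerate}
\item Alg.~\ref{alg:one} takes time $O\big(\Lambda^8\,\Gamma(\la)/(t^2\la)\big)$ and memory
$O\big(\Lambda^3D(\la)/t^2\big)$;
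\item Alg.~\ref{alg:two} reads $\tO(W)$ entries and takes time
$\tO\big((W+t^{-2})D(\la)\big)$.
\end{enumerate}
\end{theorem}

Properties (a) and (b) are the conclusions of \cite[Thm.~1]{bless}, including the whole
regularization path, with $\Lambda$ in place of $\log(Hn/\delta)$. Neither algorithm needs
to know $D$.

The improvement is in the cost, as Table~\ref{tab} shows. For $\la\ge1/n$,
Alg.~\ref{alg:one} gains at least a factor $D(\la)$ over BLESS in time and in memory, up to
logarithms. If $\deff(\mu)=O(\mu^{-1/\alpha})$, its time is
$\tO(\la^{-\max\{1,2/\alpha\}})$. For $\alpha>1$ this is polynomially below the
$\la^{-1-1/\alpha}$ that BLESS would need even if $\omega=2$. For $\la<1/n$, the bounds for
Alg.~\ref{alg:two} never exceed the $\tO(nD(\la))$ entries and $\tO(nD(\la)^2)$ time of
\cite{musco,bless}, and are smaller by the factor $nD(\la)/W$.

In kernel ridge regression, the optimal rates are obtained at
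$\la=n^{-\alpha/(\alpha+1)}$ \cite{falkon,bless}. The bound for BLESS is then
$n^{(\alpha+2)/(\alpha+1)}$, which is superlinear for every $\alpha$. Ours is
$n^{\max\{\alpha,2\}/(\alpha+1)}$, which is sublinear for every $\alpha>1$. These are the
costs of selecting the dictionary. They do not include later work, such as solving the
regression problem or evaluating \eqref{eq:approx} exactly.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lccc@{}}
\toprule
Algorithm & Runtime & Entries read & Runtime if $D(\mu)=\mu^{-1/\alpha}$\\
\midrule
Two-Pass \cite{alaoui} & $n/\la^2$ & $n/\la$ & $n\la^{-2}$\\
Recursive-RLS, SQUEAK \cite{musco,squeak} & $nD^2$ & $nD$ & $n\la^{-2/\alpha}$\\
BLESS \cite{bless} & $D^2/\la$ & $D/\la$ & $\la^{-1-2/\alpha}$\\
BLESS, fast multiplication & $D^{\omega-1}/\la$ & $D/\la$ & $\la^{-1-(\omega-1)/\alpha}$\\
Alg.~\ref{alg:one} & $\Gamma/\la$ & $\Gamma/\la$ & $\la^{-\max\{1,2/\alpha\}}$\\
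\bottomrule
\end{tabular}
\caption{Cost, up to logarithms, of finding $\tO(D)$ columns that satisfy
\eqref{eq:goal}. Here $\kappa=1$, $t$ is constant, $\la\ge1/n$, $D=D(\la)$, and
$\Gamma=\Gamma(\la)\le D$.}\label{tab}
\end{table}

\section{Optimality of leverage score sampling with TRESS}
Fern\'andez, Woodruff and Yasuda \cite{fwy} proved that approximating the coefficients of
kernel ridge regression requires $\Omega(n\deff)$ entries in the worst case. Selecting a
dictionary is an easier task, and we want a bound for each function $D$ separately. We use
block matrices of the kind they consider, with some of the blocks made rare.

\subsection{A lower bound for every profile}
A \emph{profile} is a nonincreasing function $D:[\la,\kappa^2]\to[1,n]$ such that
$\mu D(\mu)$ is nondecreasing and $D(\kappa^2)=1$. The function $\max\{1,\deff\}$ of any
admissible matrix is a profile. Given a profile, define $m$ and $W$ by \eqref{eq:W}. Let
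$\mathcal K(D)$ be the set of positive semidefinite $n\times n$ matrices with diagonal at
most $\kappa^2$ and $\deff\le3D$ on $[\la,\kappa^2]$.

\begin{theorem}\label{thm:lower}
Let $n\ge768$, $0<\la\le\kappa^2/2$, $t\in(0,1]$, and let $D$ be a profile. Suppose that,
on every $K\in\mathcal K(D)$, a randomized adaptive algorithm reads at most $Q$ entries and
returns a dictionary of size at most $M$, which satisfies \eqref{eq:goal} at $\la$ with
probability at least $2/3$. Then, with $c=10^{-9}$,
\begin{equation}\label{eq:lower}
M+\frac{Q}{D(\mu)}\ \ge\ c\,m(\mu)\qquad\text{for all }\mu\in[\la,\kappa^2].
\end{equation}
In particular, $Q+MD(\la)\ge cW$ and $Q+M^2\ge c^2W/4$.
\end{theorem}

\subsection{Comparison with the upper bounds}
\textbf{General profiles.} Any lower bound must involve $M$, since returning all columns
needs no queries. A natural cost is $Q+M^2$, which also counts the entries of the matrix
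$K_{J,J}$ in \eqref{eq:approx}. For constant $t$, our dictionaries have
$M^2=\tO(D(\la)^2)$, and $D(\la)^2\le W$. So the optimal value of $Q+M^2$ is $W$ up to
logarithms, for every profile. When $\la\ge\kappa^2/n$, the entire running time of
Alg.~\ref{alg:one} is of this order. For general $t$, Alg.~\ref{alg:two} attains the bound
on $Q+MD(\la)$ up to logarithms, once repeated indices are merged by adding their weights.

\smallskip\noindent
\textbf{Power laws.} Here $Q$ alone can be bounded. Let $\kappa=1$,
$D(\mu)=\mu^{-1/\alpha}$ with $\alpha>1$, and $n\ge1/(t^2\la)$. Suppose that
$M\le Lt^{-2}D(\la)$ with $L\ge1$, and that $\mu_*=\la(2L/c)^{\alpha/(\alpha-1)}\le1$.
Then $M\le c\,m(\mu)/2$ for all $\mu\in[\mu_*,1]$. Applying \eqref{eq:lower} at $\mu=1$ and
at $\mu=\mu_*$ gives
\[
Q\ \ge\ \frac{c}{2t^2\la}\max\{1,\mu_*^{1-2/\alpha}\}.
\]
For polylogarithmic $L$, this is $t^{-2}\la^{-\max\{1,2/\alpha\}}$ up to logarithms. It
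matches the time of Alg.~\ref{alg:one} in both $\la$ and $t$.

\section{Conclusions}
For $\la\ge\kappa^2/n$ and constant accuracy, the complexity of leverage score sampling is
$\la^{-1}\sup_{\la\le\mu\le\kappa^2}\mu D(\mu)^2$ up to logarithms. It is attained with
memory nearly linear in the size of the output. Several questions remain: (a) for
$\la<\kappa^2/n$, we have determined the number of entries but not the running time;
(b) the constants and the factor $\Lambda^8$ are large, and we have run no experiments;
(c) we have not studied the recursion \eqref{eq:schulz} in finite precision.

\appendix
\section{Theoretical Analysis for Algorithms \ref{alg:one} and \ref{alg:two}}
We analyze an idealized run in which all score estimates are forced to be correct. We then
show that, with high probability, it coincides with the actual run. The costs are bounded
last.

\subsection{Notation}
We write $\preceq$ for the L\"owner order and $\|\cdot\|$ for the Euclidean and operator
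norms. Put $R_h=C+\la_hI$, $D_h=D(\la_h)$ and $\Gamma=\Gamma(\la)$. Since
$\tr C\le\kappa^2\le\la_0<2\kappa^2$, we have $1=D_0\le D_1\le\dots\le D_H\le2^H$.

The main loop makes $g+1$ calls at each level $h'\ge1$. Each of them leads to at most
$2^{h'-h}$ calls at level $h\le h'$. So, in both algorithms,
\begin{equation}\label{eq:calls}
\#\{\text{calls to }\Draw(h)\}\le4g2^{H-h}=4g\la_h/\la ,
\end{equation}
and there are at most $8g2^H$ calls in total.

\subsection{Definitions}
\begin{definition}
A dictionary $J$ is \emph{$\eps$-accurate at $\mu$} if
$-\eps(C+\mu I)\preceq C_J-C\preceq\eps(C+\mu I)$. Its \emph{mass} at $\mu$ is
$\sum_kw_k\ell(j_k,\mu)$. It is \emph{$\eps$-good at $\mu$} if it is $\eps$-accurate at
$\mu$, its mass is at most $3D(\mu)$, and, in case $\deff(\mu)\ge1$, its mass is at least
$\deff(\mu)/2$.
\end{definition}

\begin{definition}
The \emph{ideal run} uses the same random numbers as the algorithm, with two changes. In
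$\Draw(h)$, each $\hat p_k$ is moved to the nearest point of
$[w_k\ell(i_k,\la_h),\,12w_k\ell(i_k,\la_h)]$. Each entry $a_i$ of a table at level $h$ is
moved to the nearest point of $[\ell(i,\la_h),\,2\ell(i,\la_h)]$.
\end{definition}

A call to $\Draw$ is a \emph{leaf} if it is at level $0$ or uses a table. Otherwise it is
a \emph{merge}. The procedure $\Draw(0)$ has the same form as a call that uses a table,
with $a_i=v_i^\top B_0v_i=K_{ii}/(n\la_0)$ and $\nu=b$. In the ideal run, $a_i=0$ only if
$v_i=0$. Hence the output $J$ of any leaf satisfies, given the past,
\begin{equation}\label{eq:unbiased}
\E\,C_J=\nu\sum_{i:\,a_i>0}\frac{ba_i}{\nu}\,\frac{v_iv_i^\top}{ba_i}=C.
\end{equation}

\subsection{Preliminary results}
The first statement collects standard facts; compare \cite[App.~A]{bless}.

\begin{proposition}\label{prop:basic}
Let $0<\mu\le\mu'$.
\begin{itemize}
\item[(i)] $\ell(i,\mu)=v_i^\top(C+\mu I)^{-1}v_i$ and
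$\tl_J(i,\mu)=v_i^\top(C_J+\mu I)^{-1}v_i$.
\item[(ii)] $\ell(i,\mu')\le\ell(i,\mu)\le(\mu'/\mu)\,\ell(i,\mu')$ and
$\deff(\mu)\le\min\{\operatorname{rank}K,\ \tr C/\mu\}$.
\item[(iii)] If $J$ is $t/2$-accurate at $\mu$, then it satisfies \eqref{eq:goal} at $\mu'$.
\end{itemize}
\end{proposition}
\begin{proof}
For $V=[v_1,\dots,v_n]$ we have $V^\top(VV^\top+\mu I)^{-1}V=K(K+\mu nI)^{-1}$. This is the
first formula of (i). The second follows from
$(ZZ^\top+\mu I)^{-1}=\mu^{-1}(I-Z(Z^\top Z+\mu I)^{-1}Z^\top)$ with $Z=Z_J$.

For (ii), use $C+\mu I\preceq C+\mu'I\preceq(\mu'/\mu)(C+\mu I)$ and
$\deff(\mu)=\tr\,C(C+\mu I)^{-1}$.

For (iii), accuracy at $\mu$ implies accuracy at $\mu'$. Inverting gives
$\ell/(1+t/2)\le\tl_J\le\ell/(1-t/2)$, and $1/(1-t/2)\le1+t$ for $t\le1$.
\end{proof}

\begin{lemma}\label{lem:inverse}
If $S_j$ is $\frac1{12}$-accurate at $\la_j$ for all $1\le j\le h$, then
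\begin{equation}\label{eq:inv}
R_h^{-1}\preceq B_h\preceq2R_h^{-1}.
\end{equation}
Moreover, \eqref{eq:inv} at level $h-1$ implies
$\frac12R_h^{-1}\preceq B_{h-1}\preceq2R_h^{-1}$.
\end{lemma}
\begin{proof}
The last claim follows from $R_h\preceq R_{h-1}\preceq2R_h$. For $h=0$, \eqref{eq:inv}
follows from $\la_0I\preceq R_0\preceq2\la_0I$.

Assume \eqref{eq:inv} at level $h-1$. The matrix $X=R_h^{1/2}B_{h-1}R_h^{1/2}$ has spectrum
in $[\frac12,2]$. The matrix $F=R_h^{-1/2}(C_{S_h}+\la_hI)R_h^{-1/2}$ has spectrum in
$[\frac{11}{12},\frac{13}{12}]$. By \eqref{eq:schulz},
$R_h^{1/2}B_hR_h^{1/2}=\frac83X-XFX$, so
\[
\tfrac83X-\tfrac{13}{12}X^2\preceq R_h^{1/2}B_hR_h^{1/2}\preceq\tfrac83X-\tfrac{11}{12}X^2 .
\]
The concave function $\frac83x-\frac{13}{12}x^2$ equals $\frac{17}{16}$ at $x=\frac12$ and
$1$ at $x=2$, so it is at least $1$ in between. The maximum of
$\frac83x-\frac{11}{12}x^2$ is $\frac{64}{33}<2$.
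\end{proof}

\begin{lemma}\label{lem:apply}
Let $V_h=[Z_{S_1},\dots,Z_{S_h}]$, and let $M_h$ be its number of columns. Then
$B_h=\beta_hI+V_hN_hV_h^\top$ for a scalar $\beta_h$ and a symmetric matrix $N_h$. For
$h\ge1$, a product of $N_h$ with a vector needs two products with $N_{h-1}$, and in addition
$O(1+M_h^2)$ operations and $O(1+M_h)$ memory. A product with $P=Z_U^\top B_{h-1}Z_U$ needs
one product with $N_{h-1}$, and in addition $O((|U|+M_{h-1})^2)$ operations and
$O(|U|+M_{h-1})$ memory.
\end{lemma}
\begin{proof}
Start from $\beta_0=1/\la_0$ and empty $N_0$. For $h\ge1$, write $\beta=\beta_{h-1}$ and
$G=V_h^\top V_h$. Let $N$ be $N_{h-1}$ padded with zeros, and let $\Pi$ be the coordinate
projection onto the block of $S_h$. Then $C_{S_h}=V_h\Pi V_h^\top$ and
$B_{h-1}V_h=V_h(\beta I+NG)$. Substituting in \eqref{eq:schulz} gives
$\beta_h=\frac83\beta-\la_h\beta^2$ and
\begin{equation}\label{eq:N}
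N_h=\tfrac83N-\la_h(2\beta N+NGN)-(\beta I+NG)\Pi(\beta I+GN).
\end{equation}
Given $y$, compute $y_1=Ny$ and $y_2=\Pi(\beta y+Gy_1)$. Then
\[
N_hy=(\tfrac83-2\la_h\beta)y_1-\beta y_2-NG(\la_hy_1+y_2).
\]
This uses two products with $N$ and two with $G$. Similarly,
\[
P\zeta=\beta_{h-1}(Z_U^\top Z_U)\zeta+(Z_U^\top V_{h-1})N_{h-1}(V_{h-1}^\top Z_U)\zeta .
\]
Every entry of $G$, $Z_U^\top Z_U$ and $V_{h-1}^\top Z_U$ has the form
$\sqrt{ww'}K_{ij}/n$. It is evaluated when needed and is not stored.
\end{proof}

\subsection{Analysis of the ideal run}
\begin{lemma}\label{lem:balance}
In the ideal run, every pair $(i,w)$ returned by $\Draw(h)$ satisfies
$\frac1{12b}\le w\,\ell(i,\la_h)\le\frac1b$. Every pair in the list $U$ of a merge at level
$h$ satisfies $\frac1{24b}\le w\,\ell(i,\la_h)\le\frac1b$.
\end{lemma}
\begin{proof}
For a leaf, $w=1/(ba_i)$ and $\ell(i,\la_h)\le a_i\le2\ell(i,\la_h)$. At level $0$ this is
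\eqref{eq:inv}, and for tables it holds by definition of the ideal run.

For a merge we use induction on $h$. Averaging halves the weights, and passing from
$\la_{h-1}$ to $\la_h$ multiplies each score by a factor in $[1,2]$. This proves the claim
for $U$. Put $p_k=w_k\ell(i_k,\la_h)$, so that $p_k\le\hat p_k\le12p_k$. If $\pi_k<1$, then
$p_k/\pi_k=p_k/(b\hat p_k)\in[\frac1{12b},\frac1b]$. If $\pi_k=1$, then
$\frac1b\ge p_k\ge\hat p_k/12\ge\frac1{12b}$.
\end{proof}

The next lemma shows that the errors of successive thinnings do not accumulate. This
phenomenon is known from \cite{kpps,squeak}. We prove the version we need by comparison with
an independent sample, using the intrinsic dimension argument of \cite{minsker} and
\cite[Ch.~7]{tropp}. We rely on \cite[Lemma~3.5.1]{tropp}: finitely many independent bounded
random symmetric matrices $Y_k$ satisfy
\begin{equation}\label{eq:tropp}
\E\tr\exp\Big(\sum_kY_k\Big)\le\tr\exp\Big(\sum_k\log\E e^{Y_k}\Big).
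\end{equation}

\begin{lemma}\label{lem:conc}
In the ideal run, let $J$ be the average of $p$ consecutive calls to $\Draw(j)$, with no
table built between them. Let $\mu\le\la_j$, $\theta=\la_j/(\mu bp)$ and
$\eps\in(0,\frac12]$. Conditionally on everything before these calls, $J$ is $\eps$-good at
$\mu$ with probability at least $1-5D(\mu)e^{-\eps^2/(4\theta)}$.
\end{lemma}
\begin{proof}
Put $R=C+\mu I$, $\Sigma=R^{-1/2}CR^{-1/2}$, $d=\tr\Sigma=\deff(\mu)$ and
$z=\eps^2/(4\theta)$. We may assume $z\ge1$, since otherwise the bound is vacuous.

\emph{Following each trial.} The past determines the $p$ recursion trees and the laws of
the trials in their leaves. Index these independent trials by $k$, and regard them as all
made at the start. If trial $k$ is at level $l$ and outputs $(i,w)$, set
\[
u_k=\frac{R^{-1/2}v_i}{\|R^{-1/2}v_i\|},\qquad
x_k^0=\frac{2^{l-j}}{p}\cdot\frac{w\,\ell(i,\mu)}{\theta}.
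\]
If it outputs nothing, set $x_k^0=0$ and let $u_k$ be a fixed unit vector. The factors
$2^{l-j}/p$ sum to one over the leaves. Hence \eqref{eq:unbiased} gives
$\theta\sum_k\E[x_k^0u_ku_k^\top]=\Sigma$.

Start from $x_k^0$. Each time the pair from trial $k$ faces a coin with success probability
$\pi$, multiply its value by $1/\pi$ on success and by $0$ on failure. In the ideal run,
$\pi>0$ always. Let $x_k$ be the final value. If the pair ends in $J$ with weight $w'$,
then $\theta x_k=w'\ell(i,\mu)$. By Lemma~\ref{lem:balance} and
Prop.~\ref{prop:basic}(ii), this is at most $\la_j/(\mu bp)=\theta$. Thus $x_k\in[0,1]$,
the mass of $J$ is $\theta\sum_kx_k$, and
\[
Y:=R^{-1/2}(C_J-C)R^{-1/2}=\theta\sum_kx_ku_ku_k^\top-\Sigma .
\]

\emph{Comparison with an independent sample.} Given the outcome of the $p$ calls with all
their random choices, draw independent variables $\xi_k\sim\mathrm{Bernoulli}(x_k)$. Let
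$\mathcal T$ denote the outcomes of the trials. Toss the coins one at a time. Each toss
multiplies a single value by a factor of conditional mean one. So, for any set $S$ of
trials, the product of the values over $S$ is a martingale, and
\[
\E\Big[\prod_{k\in S}\xi_k\,\Big|\,\mathcal T\Big]
=\E\Big[\prod_{k\in S}x_k\,\Big|\,\mathcal T\Big]=\prod_{k\in S}x_k^0 .
\]
These moments determine the joint law of variables with values in $\{0,1\}$. Hence, given
$\mathcal T$, the $\xi_k$ are independent with means $x_k^0$. Since $(x_k^0,u_k)$ depends
only on trial $k$, the matrices $X_k=\theta\xi_ku_ku_k^\top$ are independent. They satisfy
\[
0\preceq X_k\preceq\theta I,\qquad X_k^2=\theta X_k,\qquad \sum_k\E X_k=\Sigma .
\]
Moreover, $Y$ and $\sum_kx_k$ are conditional expectations of $Y^*=\sum_k(X_k-\E X_k)$ and
$\sum_k\xi_k$.

\emph{Accuracy.} Let $s=\eps/(2\theta)$, so that $s\theta\le1$ and $s^2\theta=z$. We have
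$\log y\le y-1$ for $y>0$, and $e^y\le1+y+y^2$ for $|y|\le1$. Therefore
\[
\log\E e^{\pm s(X_k-\E X_k)}\preceq s^2\,\E(X_k-\E X_k)^2\preceq s^2\,\E X_k^2=z\,\E X_k .
\]
By \eqref{eq:tropp} and monotonicity of the trace exponential,
$\E\tr e^{\pm sY^*}\le\tr e^{z\Sigma}$. The trace exponential is also convex, so Jensen's
inequality gives the same bound for $Y$. As $0\preceq\Sigma\preceq I$,
\[
\E\tr(\cosh(sY)-I)\le\tr(e^{z\Sigma}-I)\le d\,e^z .
\]
Now $s\eps=2z$, and $\cosh(2z)-1\ge e^{2z}/3$ for $z\ge1$. Markov's inequality gives
$\PP(\|Y\|>\eps)\le3de^{-z}$.

\emph{Mass.} By Jensen's inequality and independence,
$\E\exp(\pm\sum_kx_k)\le\exp((e^{\pm1}-1)d/\theta)$. Hence the mass exceeds $3D(\mu)$ with
probability at most $e^{(e-4)D(\mu)/\theta}\le e^{-z}$. If $d\ge1$, the mass is below $d/2$
with probability at most $e^{(1/e-1/2)d/\theta}\le e^{-1/(8\theta)}\le e^{-z}$. The three
failure probabilities add up to at most $5D(\mu)e^{-z}$.
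\end{proof}

\begin{lemma}\label{lem:probe}
Consider a merge at level $h$ in the ideal run, and condition on everything before its
vectors $\zeta^s$ are drawn. Suppose that \eqref{eq:inv} holds at level $h-1$ and that $U$
is $\frac1{12}$-good at $\la_h$. Then the probability that some $\hat p_k$ is moved is at
most $144\,bD_he^{-2\Lambda}$.
\end{lemma}
\begin{proof}
Let $p_k=w_k\ell(i_k,\la_h)$. Lemma~\ref{lem:inverse} gives $p_k/2\le P_{kk}\le2p_k$, so
$P_{kk}\ge1/(48b)$ by Lemma~\ref{lem:balance}. It also gives $P\succeq0$ and
\[
\|P\|\le2\|Z_U^\top R_h^{-1}Z_U\|=2\|R_h^{-1/2}C_UR_h^{-1/2}\|\le\tfrac{13}{6}<3 .
\]
Hence $\sum_lP_{kl}^2=(P^2)_{kk}\le3P_{kk}$. Before any move,
\[
\frac{\hat p_k}4-P_{kk}=\frac1r\sum_{s=1}^r\sum_{l\ne k}P_{kl}\,\zeta^s_k\zeta^s_l .
\]
For fixed $k$, the products $\zeta_k^s\zeta_l^s$ are independent uniform signs. By
Hoeffding's inequality, the right side exceeds $P_{kk}/2$ in absolute value with
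probability at most
\[
2e^{-rP_{kk}/24}\le2e^{-r/(1152b)}=2e^{-2\Lambda}.
\]
Otherwise $\hat p_k\in[2P_{kk},6P_{kk}]\subseteq[p_k,12p_k]$, and $\hat p_k$ is not moved.
Finally, Lemma~\ref{lem:balance} and the bound on the mass give $|U|\le72bD_h$. A union
bound over $k$ concludes.
\end{proof}

\begin{proposition}\label{prop:event}
For either algorithm, with probability at least $1-\delta$ the actual run equals the ideal
run and the following hold for all $h\in[H]$.
\begin{itemize}
\item[(i)] $J_h$ is $t/2$-accurate at $\la_h$, and $|J_h|\le36bgD_h$.
\item[(ii)] $D_h-1\le|S_h|\le36bD_h$, and every merge at level $h$ has $|U|\le72bD_h$.
\end{itemize}
\end{proposition}
\begin{proof}
In the ideal run, apply Lemma~\ref{lem:conc} with $\mu=\la_h$ to three kinds of lists:
\begin{itemize}
\item each list $U$ at level $h$, with $j=h-1$, $p=2$, $\eps=\frac1{12}$, so $\theta=1/b$;
\item each $S_h$, with $j=h$, $p=1$, $\eps=\frac1{12}$, so $\theta=1/b$;
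\item each $J_h$, with $j=h$, $p=g$, $\eps=t/2$, so $\theta\le t^2/b$.
\end{itemize}
In all cases $\eps^2/(4\theta)\ge\Lambda$. There are at most $8g2^H+2H\le10g2^H$ such
lists. Say that the run fails if one of them is not good, or if some merge meets the
hypotheses of Lemma~\ref{lem:probe} and moves an estimate. Since $D_h\le2^H$ and
$be^{-\Lambda}\le576$, the probability of failure is at most
\[
50\,g4^He^{-\Lambda}+8\cdot144\,b\,g4^He^{-2\Lambda}\le10^6g4^He^{-\Lambda}\le\delta .
\]

Suppose the run does not fail. All pilots are then accurate, so \eqref{eq:inv} holds at
every level and no table entry is moved. Every merge meets the hypotheses of
Lemma~\ref{lem:probe}, so no $\hat p_k$ is moved either. The two runs therefore coincide.

The upper bounds on the sizes follow from Lemma~\ref{lem:balance}, because each mass is at
most $3D_h$. If $D_h>1$, then $S_h$ has mass at least $D_h/2$, and the same lemma gives
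$|S_h|\ge bD_h/2\ge D_h$. If $D_h=1$, the lower bound is trivial.
\end{proof}

\subsection{Proof for Algorithm \ref{alg:one}}\label{sec:cost1}
Work on the event of Prop.~\ref{prop:event}, on which $M_h\le36bHD_h$. Let $T_h$ be the
time for a product with $N_h$. Lemma~\ref{lem:apply} gives $T_0=0$ and
$T_h\le2T_{h-1}+O(b^2H^2D_h^2)$. We have $2^{h-j}=\la_j/\la_h$, and $\la_jD_j^2\le\Gamma$
for $j\ge1$. Thus
\[
T_h=O\Big(b^2H^2\sum_{j=1}^h\frac{\la_j}{\la_h}D_j^2\Big)=O(b^2H^3\,\Gamma/\la_h).
\]
A merge at level $h$ makes $r$ products with $P$. Apart from its two recursive calls, it
therefore takes time
\[
O\big(r(T_{h-1}+b^2H^2D_h^2)\big)=O(rb^2H^3\,\Gamma/\la_h).
\]
A call at level $0$ takes time $O(b)$, which obeys the same bound because
$\Gamma\ge\kappa^2>\la_0/2$. Multiply by \eqref{eq:calls} and sum over the $H+1$ levels.
Since $H\le\Lambda$ and $g\le2/t^2$, the total time is
\[
O(g\,r\,b^2H^4\,\Gamma/\la)=O\big(\Lambda^8\,\Gamma/(t^2\la)\big).
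\]

For the memory, process the vectors $\zeta^s$ one at a time. The pilots take $O(bHD_H)$
words. So do the lists held by pending calls, since at most one call is pending at each
level. The recursion of Lemma~\ref{lem:apply} takes $O(bH^2D_H)$, and the outputs take
$O(bgHD_H)$. The sum is $O(\Lambda^3D(\la)/t^2)$. \qed

\subsection{Proof for Algorithm \ref{alg:two}}\label{sec:cost2}
Work again on the event of Prop.~\ref{prop:event}. For $0\le h\le H$, put
$m_h=\min\{n,g2^{H-h}D_h\}$. Then $D_h\le m_h$ and $D_hm_h\le4W$. For the latter, take
$\mu=\la_h$ in \eqref{eq:W} if $h\ge1$, and $\mu=\kappa^2$ if $h=0$. Also
$D_h\le|S_h|+1\le37bD_h$.

Forming $N_h$ by \eqref{eq:N} reads $\tO(D_h^2)=\tO(W)$ entries and takes time
$\tO(D_h^3)=\tO(D_hW)$. Once $N_{h-1}$ is stored, a merge at level $h$ costs $\tO(D_h^2)$ in
both entries and time, apart from its recursive calls. There are two cases.

\emph{Level $h$ has no table.} Then $g2^{H-h}D_h\le n$, so $m_h=g2^{H-h}D_h$. By
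\eqref{eq:calls}, there are at most $4m_h/D_h$ calls at this level. Together they cost
$\tO(D_hm_h)=\tO(W)$.

\emph{Level $h$ has a table.} Then $n\le37b\,m_h$, and in particular $\log n=O(\Lambda)$.
Each entry
\[
a_i=\beta_hK_{ii}/n+(V_h^\top v_i)^\top N_h(V_h^\top v_i)
\]
needs $\tO(D_h)$ entries of $K$ and $\tO(D_h^2)$ operations. So the table needs $\tO(W)$
entries and time $\tO(D_hW)$. The only merge at this level is the pilot, if $h\ge1$. Every
later call makes $\nu\le2bD_h+1$ trials, each by binary search in the partial sums of the
table. Such a call reads no entry and takes time $\tO(D_h)$. We charge this time to the
merge that made the call. If the main loop made it, we count it directly, and these calls
take time $\tO(gD_h)$ in total.

Summing over $h$ gives $\tO(W)$ entries and time $\tO((W+t^{-2})D(\la))$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Properties (a) and (b) follow from Prop.~\ref{prop:event}(i) and
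Prop.~\ref{prop:basic}(iii). Sections~\ref{sec:cost1} and~\ref{sec:cost2} bound the costs
on the same event. \qed

\section{Theoretical Analysis for the Lower Bound}
We build a random block matrix with $k$ rare blocks, each split into two parts of slightly
different sizes. An accurate dictionary shows which part is the larger, so the algorithm
must meet many points of the rare blocks (Lemma~\ref{lem:many}). On the other hand, such
points are expensive to find (Lemma~\ref{lem:few}).

\subsection{Definition of the instances}
Fix $\mu\in[\la,\kappa^2]$, write $\Delta=D(\mu)$, and set
\[
k=\max\{1,\lfloor\Delta/768\rfloor\},\qquad \tau=\max\{\mu\Delta,2\la\},\qquad
z=\la n/\tau,
\]
\[
\eps=\max\big\{\min\{8t,\tfrac12\},\sqrt{192k/n}\big\},\qquad
s=\max\{2z,192/\eps^2\},\qquad \gamma=sk/n .
\]
The assumptions of Theorem~\ref{thm:lower} give
\[
\Delta/1536\le k\le\min\{\Delta,n/768\},\qquad
2\la k\le\tau\le\min\{\kappa^2,2\mu\Delta\}.
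\]
It follows that $\eps\le\frac12$, $2zk\le n$ and $\gamma\le1$. Using $2zk\le n$ once more,
we get $s\eps^2\le\max\{128zt^2,192\}$. Since $n/z\ge\mu\Delta/\la$, this yields
\begin{equation}\label{eq:seps}
\frac{n}{s\eps^2}\ge\frac{m(\mu)}{192}.
\end{equation}

Each index $i\in[n]$ independently receives a \emph{type}. There are $k$ common types, each
of probability $(1-\gamma)/k$, and $k$ rare types, each of probability $\gamma/k$. An index
of rare type also receives an independent sign. Under the law $\PP_0$, the sign is $+$ with
probability $(1+\eps)/2$. For a rare type $a$, the law $\PP_a$ is the same, except that
indices of type $a$ receive $+$ with probability $(1-\eps)/2$.

The \emph{class} of an index is its type, together with its sign if it has one. Set
$K_{ij}=\tau$ if $i$ and $j$ have the same class, and $K_{ij}=0$ otherwise.

This matrix always belongs to $\mathcal K(D)$. Indeed, Prop.~\ref{prop:basic}(ii) gives
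$\deff(\mu')\le\min\{3k,\tau/\mu'\}$. For $\mu'\le\mu$ we have $3k\le3D(\mu')$. For
$\mu'\ge\mu$ we have $\tau/\mu'\le2\mu D(\mu)/\mu'\le2D(\mu')$.

Suppose the class of $i$ has $n'$ members and total weight $w'$ in $J$. By
Prop.~\ref{prop:basic}(i),
\begin{equation}\label{eq:blocks}
\ell(i,\la)=\frac1{z+n'},\qquad \tl_J(i,\la)=\frac1{z+w'}.
\end{equation}

We record more information than the algorithm receives. Diagonal queries always return
$\tau$ and are ignored. For a query $(i,j)$ with $i\ne j$, we record whether the two types
are equal. If they are, we also \emph{disclose} the classes of $i$ and $j$. When the
algorithm stops, we disclose the classes of all indices in $J$. The \emph{transcript}
consists of the random seed of the algorithm and these records. It determines the queries,
their answers and $J$. Let $\rho_a$ be the number of disclosed indices of rare type $a$.

\subsection{Main lemmas}
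\begin{lemma}\label{lem:many}
For every rare type $a$, $\ \E_0\rho_a\ge1/(54\eps^2)$.
\end{lemma}
\begin{proof}
Let $n_\pm$ be the sizes of the classes $(a,\pm)$, and let $w_\pm$ be their weights in $J$.
Under $\PP_0$, the $n_\pm$ are binomial with means $s(1\pm\eps)/2$, and their variances sum
to at most $s$. By Chebyshev's inequality, both are within $s\eps/4$ of their means, except
with probability at most $16/(s\eps^2)\le1/12$. So, with probability at least $7/12$,
condition \eqref{eq:goal} holds at $\la$ and
\begin{equation}\label{eq:sizes}
0<n_-\le\frac s2-\frac{s\eps}4,\qquad n_+\ge\frac s2+\frac{s\eps}4 .
\end{equation}

Suppose first that $t>1/16$, so that $\eps=\frac12$. On the event above, $n_+>z$. By
\eqref{eq:blocks}, $w_+=0$ would give $\tl_J>2\ell$ on the class $(a,+)$, which contradicts
\eqref{eq:goal}. Hence $\rho_a\ge1$ on this event, and $\E_0\rho_a\ge7/12\ge1/(54\eps^2)$.

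Now suppose that $t\le1/16$, so that $\eps\ge8t$. Since $z\le s/2$, \eqref{eq:sizes} gives
\[
\frac{z+n_+}{z+n_-}\ge1+\frac\eps2>(1+t)^2 .
\]
Together with \eqref{eq:goal} and \eqref{eq:blocks}, this forces $w_+>w_-$. Hence
$\PP_0(w_+>w_-)\ge7/12$. Exchanging the two signs in the argument gives
$\PP_a(w_+>w_-)\le5/12$. This event is determined by the transcript, so the two laws of the
transcript are at total variation distance at least $1/6$. By Pinsker's inequality, their
Kullback--Leibler divergence is at least $1/18$.

To bound the divergence from above, condition on the seed and on all types. These have the
same law under $\PP_0$ and $\PP_a$. The transcript is then generated by disclosing
independent signs one at a time, and only signs of type $a$ have different laws. By the
chain rule, the divergence is at most
\[
\E_0\rho_a\cdot\eps\log\frac{1+\eps}{1-\eps}\le3\eps^2\,\E_0\rho_a .
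\]
Comparing the two bounds proves the claim.
\end{proof}

\begin{lemma}\label{lem:few}
$\ \E_0\sum_a\rho_a\le2\gamma M+12\gamma Q/k$.
\end{lemma}
\begin{proof}
At a given moment, call an index \emph{fresh} if it is undisclosed and has taken part in at
most $k/2$ queries. Let $i$ be fresh. Condition on the transcript so far and on the classes
of all other indices. The only constraint on $i$ is that its type differs from the types of
its earlier query partners. Every type has probability at most $1/k$, so the excluded types
have total probability at most $\frac12$. Therefore $i$ has any given rare type with
conditional probability at most $2\gamma/k$. It is rare with conditional probability at
most $2\gamma$.

Every disclosed rare index falls in at least one of three cases.
\begin{enumerate}
\item It was fresh just before the query that disclosed it. It then has the same rare type
as its partner in that query. For each query and each of its two indices, this has
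probability at most $2\gamma/k$. The expected number is at most $4\gamma Q/k$.
\item It was fresh just before its query number $\lfloor k/2\rfloor+1$. At most $4Q/k$
indices take part in that many queries. Whether the next query is of this kind for a given
index is determined by the transcript so far. The expected number of rare ones is thus at
most $8\gamma Q/k$.
\item It belongs to $J$ and was fresh when the algorithm stopped. The expected number is at
most $2\gamma M$.
\end{enumerate}
Adding the three bounds proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Sum Lemma~\ref{lem:many} over the $k$ rare types and apply Lemma~\ref{lem:few}. This gives
$k/(54\eps^2)\le12\gamma(M+Q/k)$. By $\gamma=sk/n$ and \eqref{eq:seps},
\[
M+\frac Qk\ \ge\ \frac{n}{648\,s\eps^2}\ \ge\ \frac{m(\mu)}{648\cdot192}.
\]
Since $k\ge D(\mu)/1536$ and $648\cdot192\cdot1536<10^9$, inequality \eqref{eq:lower}
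follows.

Multiplying \eqref{eq:lower} by $D(\mu)\le D(\la)$ gives $Q+MD(\la)\ge cD(\mu)m(\mu)$.
Also, \eqref{eq:lower} implies that $Q\ge cD(\mu)m(\mu)/2$ or $M\ge c\,m(\mu)/2$. In the
second case $M^2\ge c^2D(\mu)m(\mu)/4$, because $m(\mu)\ge D(\mu)$. Taking the supremum
over $\mu$ proves the last two claims. \qed

\end{document}
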